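# BAYESIAN BELIEF EXCHANGE ON UNDIRECTED NETWORKS: SIGNAL VARIETY AND CONVERGENCE TIME

Claude

*Autonomous unpublished manuscript*

We study $n$ Bayesian agents who receive conditionally independent signals about a binary state and then repeatedly report their exact beliefs to their neighbors in a connected undirected network. We ask how many rounds pass, at the worst signal profile, before everyone holds the full-information posterior. For an absolute constant $C$, every $M\ge2$ and every $n\ge 3CM$, we construct a network of diameter at most three with i.i.d. $M$-valued signals that needs more than $\lfloor n/(CM)\rfloor^{M-1}$ rounds. The signal law depends on $n$, and all its probabilities are at least $1/(8M)$. From round two through that round, nine tenths of the agents agree, with near certainty, on the conclusion opposite to their pooled evidence. With binary signals that are not identically distributed, this can last $2^{\Omega(n)}$ rounds.

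We next show that the exponent $M-1$ is correct up to an additive constant. If i.i.d. signals take $M$ values, each with probability at least $p$ in both states, then every connected undirected network of diameter $D$ finishes within $O_{M,p}(n^{M+1}D)$ rounds, at every signal profile. For a fixed binary signal law this is $O(n^3D)$. The best earlier bound that we know of is exponential in $n$.

## 1. INTRODUCTION

Rational agents who keep telling each other their beliefs must eventually agree. This line of thought begins with Aumann (1976). It was made dynamic by Geanakoplos and Polemarchakis (1982) and extended to networks by Parikh and Krasucki (1990). When the state is binary and the signals are conditionally independent, Mossel et al. (2011) show that the agreed belief is the one that the agents would form by pooling all their signals. The outcome of the discussion is therefore known, and this paper is about its length.

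Our starting point is the work of Jadbabaie et al. (2017). They identify *transparent* structures, in which a belief at time $t$ accounts for every signal within distance $t$, so that information is pooled in as many rounds as the diameter. They also show that decisions on a directed acyclic graph settle within $n-1$ rounds. For general structures they give an algorithm, iterated elimination of infeasible signals, that computes one round at a time, and they prove that computing beliefs is $\mathcal{NP}$-hard. They trace the hardness to two separate causes: large neighborhoods, and a growing variety of signals. Hązła et al. (2019, 2021) strengthen the hardness results considerably. We ask how far the fast convergence of transparent structures extends to other networks, and whether either cause of hardness also makes the discussion long.

The known bounds leave a wide gap. With $M$-valued signals, counting the refinements of the information partitions gives at most $nM^n$ rounds (cf. Geanakoplos (1994)). Polynomial bounds are available in other models. For Gaussian estimation, Mossel et al. (2016) build on DeMarzo et al. (2003) to obtain $2nD$ rounds on networks of diameter $D$, using the linearity of the updates. Feigenbaum et al. (2005) obtain $n$ rounds for threshold securities in a market with a public price and one bit per trader. Aaronson (2005), Kong and Schoenebeck (2022) and Frongillo et al. (2023) study approximate agreement and accuracy, on average over the signals. On the other side, the long dialogues of Geanakoplos and Polemarchakis (1982) rely on information that is correlated given the state. Two agents with conditionally independent signals finish after one exchange. For belief exchange on undirected networks with finite, conditionally independent signals, we know of no earlier superlinear lower bound and no earlier subexponential upper bound.

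We show that the number of signal values determines the worst-case exponent up to an additive constant. Section 2 sets out the model. In Section 3, we construct networks with i.i.d. $M$-valued signals on which a confident and mistaken agreement lasts $\Omega_M(n^{M-1})$ rounds at one signal profile. The signal law is chosen for each $n$. The same construction gives $2^{\Omega(n)}$ rounds with non-identical binary signals, so for such signals the counting bound is tight up to the constant in the exponent. In Section 4, we prove an upper bound of $O(n^{M+1}D)$ for i.i.d. signals on all connected undirected networks, when $M$ is fixed and the signal probabilities are bounded below. In this setting, large neighborhoods alone cause only polynomial delay, whereas a growing variety of signals can cause exponential delay. Section 5 lists what remains open.

## 2. BELIEF EXCHANGE IN GROUPS

We use the revealed-belief model of Jadbabaie et al. (2017, Section 4), with every link running in both directions.

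### 2.1. *The Bayesian Model*

There are $n\ge2$ agents on a connected undirected graph $\mathcal G$ of diameter $D$. The state $\theta$ is uniform on $\{-1,+1\}$. Agent $i$ receives one signal $s_i$ from a finite set $\mathcal S_i$, with law $\mathbb P_{i,\theta}$. The signals are independent given $\theta$, and we call them i.i.d. if their law does not depend on $i$. Every signal has probability at least $p$ in both states, where $0<p\le1/2$. The graph and the laws are common knowledge. We write
$$L=n\log(1/p),$$
so that every profile $s=(s_1,\dots,s_n)$ has probability $\mathbb P(s)\ge e^{-L}$.

At each time $t=0,1,2,\dots$, agent $i$ announces to her neighbors her belief $\mu_{i,t}$. This is the probability that $\theta=+1$, given her signal and their announcements before time $t$. Her *information set* $\mathcal I_{i,t}(s)$ consists of the profiles that would give her the same observations as $s$. These sets form a partition $\mathcal F_{i,t}$, which becomes finer with $t$. Define
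$$\lambda_i(s_i)=\log\frac{\mathbb P_{i,+1}(s_i)}{\mathbb P_{i,-1}(s_i)},\qquad \phi_{i,t}=\log\frac{\mu_{i,t}}{1-\mu_{i,t}},\qquad \Lambda=\sum_{i}\lambda_i(s_i),\qquad \bar\mu=\frac{e^\Lambda}{1+e^\Lambda}.$$
Then $\bar\mu$ is the full-information posterior, and $\mu_{i,t}=\mathbb E[\bar\mu\mid\mathcal F_{i,t}]$.

**DEFINITION 1** (Aggregation time) *The aggregation time $T$ is the first $t$ such that $\mu_{i,t}=\bar\mu$ for every agent $i$ and at every signal profile.*

The equality then persists at all later times. If all beliefs are transparent, then $T\le D$.

## 3. SLOW AGGREGATION IN NONTRANSPARENT STRUCTURES

Our main construction gives the following result.

**THEOREM 1** (Long mistaken agreement) *There are absolute constants $C,c>0$ with the following property. Let $M\ge2$ and $n\ge3CM$, and put $K=\lfloor n/(CM)\rfloor^{M-1}$. There are an undirected network of $n$ agents with diameter at most three, a law for i.i.d. $M$-valued signals with all probabilities at least $1/(8M)$, and a signal profile at which:*

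1. *the full-information posterior is at least $1-e^{-cn}$;*
2. *a fixed set of at least $9n/10$ agents announce one and the same belief at all times $2\le t\le K$, and this belief is at most $e^{-cn}$.*

*In particular, $T>K$.*

**COROLLARY 1** (Non-identical binary signals) *For all large $n$, the two conclusions of Theorem 1 hold with $K=2^{\Omega(n)}$ on an undirected network of diameter at most three, with binary signals whose laws depend on the agent and whose probabilities lie in $[1/9,8/9]$.*

Exact beliefs are hard to slow down, because any change in an information set tends to alter the next announcement and give information away. We therefore need information sets that keep shrinking at other profiles while the announcements at the true profile stay exactly constant. We describe the construction here and verify it in Appendices A and B.

### 3.1. *The Signal Structure*

Let $m=\lfloor n/(CM)\rfloor\ge3$, so that $K=m^{M-1}$. The signal space and the law are

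$$\mathcal S=\{-1,\,1,\,m^{-1},\dots,m^{-(M-2)}\},\qquad \mathbb P_{i,\theta}(v)\ \propto\ e^{\theta\beta v}.\tag{3.1}$$

For $M=2$ this means $\mathcal S=\{-1,1\}$. Put $\varepsilon=2m^{-(M-2)}$ and $\Delta=\varepsilon+2Mm$. We choose $\beta\in[1/2,1]$ and an integer $\ell\ge1$ such that

$$2^\ell\sinh(\beta\varepsilon)=\sinh(\beta\Delta)=:J.\tag{3.2}$$

To see that this is possible, let $\rho(\beta)=\sinh(\beta\Delta)/\sinh(\beta\varepsilon)$. This function is continuous and exceeds one, and
$$\rho(1)/\rho(1/2)=\cosh(\Delta/2)/\cosh(\varepsilon/2)\ge\cosh(Mm)>2.$$
Hence $\rho$ takes some value $2^\ell\in[\rho(1/2),\rho(1)]$. Since $\rho(1)\le e^\Delta/\varepsilon$, we have $\ell=O(Mm)$. Every probability in (3.1) is at least $e^{-2}/M\ge1/(8M)$.

### 3.2. *A Puzzle for Three Parties*

Consider a path with positions $0,1,\dots,2K-1$, and give position $a$ the height
$$h(a)=\varepsilon a+2Mm\cdot\mathbb 1\{a\ge K\}.$$
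Every edge rises by $\varepsilon$, except for the middle edge $\{K-1,K\}$, which rises by $\Delta$.

A *world* is a tuple $u=(\sigma,a,b,\omega)$. Here $\sigma\in\{-1,1\}$ is a sign, $a$ is an even position, $b$ is an odd position with $|a-b|=1$, and $\omega\in\{-1,1\}^\ell$ is a label. On the middle edge only the label $(1,\dots,1)$ is allowed. On every other edge all $2^\ell$ labels are allowed. Let $U$ be the set of worlds, and define
$$\zeta(u)=\sigma\,\big(h(a)-h(b)\big).$$
Three parties have the following *views* of a world:
$$\mathsf A:\ (\sigma,a),\qquad \mathsf B:\ (\sigma,b),\qquad \mathsf R:\ (a,b,\omega).$$

The quantity $\zeta$ will be the part of the evidence that has not been pooled. The referee $\mathsf R$ does not know $\sigma$, so she is neutral about it. Party $\mathsf A$ does not know on which side of $a$ the position $b$ lies. By (3.2), the two possibilities cancel exactly, unless $a$ is an end of the path. The same is true of $\mathsf B$. A round of neutral announcements therefore eliminates just the two ends, and the middle edge is reached last.

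The elimination from the ends is the mechanism of the consecutive-numbers puzzle (Littlewood (1953)) and of the long dialogue of Geanakoplos and Polemarchakis (1982). Hiding the answer from a referee with shared randomness is an idea from private simultaneous messages (Feige et al. (1994)). The remaining task is to make this information structure arise from independent signals.

### 3.3. *From the Puzzle to a Network*

As in the reductions of Jadbabaie et al. (2017), we use the fact that a time-one announcement discloses a sum of signals, and so imposes a linear equation on them.

**PROPOSITION 1** (Encoding by subset sums) *There is a system of $O(Mm)$ equations $\sum_{k\in N_j}z_k=r_j$ in $O(Mm)$ variables, each of which occurs in some equation, with the following properties. The implied constants are absolute.*

- *(a) The solutions with entries in $\mathcal S$ are in bijection with $U$. We write them as $z(u)$. Each $z_k(u)$ lies in a two-element set $\mathcal S^{(k)}\subset\mathcal S$ that does not depend on $u$.*
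- *(b) The difference $\sum_kz_k(u)-\zeta(u)$ is constant on $U$.*
- *(c) Each equation belongs to one of the three parties, and each party has at least one equation. If equation $j$ belongs to a party, then on $U$ the tuple $(z_k(u))_{k\in N_j}$ and that party's view of $u$ determine each other.*

Fix $C\ge5$ so that the numbers of variables and of equations are both at most $CMm/10\le n/10$. The network has one *source* agent for each variable. All other agents form a clique, which we call the *committee*. For each equation $j$, a separate committee member is linked to the sources in $N_j$. There are no other links. The diameter is at most three, and the committee has at least $9n/10$ members.

In Appendix B we give the sources the signals of a world on the middle edge. We show that the committee then plays out the puzzle, one elimination per round.

## 4. AN UPPER BOUND FOR CONNECTED UNDIRECTED STRUCTURES

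We now show that the exponent in Theorem 1 cannot be raised by more than a constant.

**THEOREM 2** (Aggregation with few signal values) *Let $\mathcal G$ be connected and undirected, and let all signal probabilities be at least $p$. Suppose that the log-likelihood ratios $\lambda_i(s_i)$ take at most $M\ge2$ values in total, over all agents and signals, as they do for i.i.d. $M$-valued signals. Then, for an absolute constant $C'$,*
$$T\le C'M^3(2n)^{M+1}D\log^2(1/p).$$

Fix $M$, and consider i.i.d. signals with probabilities at least $1/(8M)$. By Theorems 1 and 2, the worst aggregation time over connected undirected networks lies between constant multiples of $n^{M-1}$ and $n^{M+2}$. Over networks of diameter at most three, it lies between constant multiples of $n^{M-1}$ and $n^{M+1}$.

The proof rests on the following estimate. It bounds all future disagreement by a multiple of the present error, however small that error is.

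**PROPOSITION 2** (Total disagreement) *In the model of Subsection 2.1, for all agents $i,j$ and every time $t$,*
$$\sum_{\tau\ge t}\mathbb E|\mu_{i,\tau}-\mu_{j,\tau}|\ \le\ 4DL\,\max_k\mathbb E|\bar\mu-\mu_{k,t}|.$$

PROOF: We first bound the total movement of the belief of one agent $k$. Fix a profile $s$, let $\mathbb 1_s$ be its indicator, and let $q_\tau=\mathbb P(\mathcal I_{k,\tau}(s))$. The function $\mathbb E[\mathbb 1_s\mid\mathcal F_{k,\tau}]$ equals $\mathbb P(s)/q_\tau$ on $\mathcal I_{k,\tau}(s)$ and zero elsewhere. The information sets are nested, so
$$\mathbb E\big|\mathbb E[\mathbb 1_s\mid\mathcal F_{k,\tau+1}]-\mathbb E[\mathbb 1_s\mid\mathcal F_{k,\tau}]\big|=2\mathbb P(s)\Big(1-\frac{q_{\tau+1}}{q_\tau}\Big)\le2\mathbb P(s)\log\frac{q_\tau}{q_{\tau+1}}.$$
The sum over $\tau$ telescopes to at most $2L\,\mathbb P(s)$. Now write $f=\bar\mu-\mu_{k,t}$ as $\sum_sf(s)\mathbb 1_s$. For $\tau\ge t$ we have $\mathbb E[f\mid\mathcal F_{k,\tau}]=\mu_{k,\tau}-\mu_{k,t}$, and the triangle inequality gives

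$$\sum_{\tau\ge t}\mathbb E|\mu_{k,\tau+1}-\mu_{k,\tau}|\le2L\,\mathbb E|\bar\mu-\mu_{k,t}|.\tag{4.1}$$

Next let $k$ and $l$ be neighbors. Both know $\chi=\operatorname{sign}(\mu_{k,\tau}-\mu_{l,\tau})$ at time $\tau+1$. Therefore $\mathbb E[\chi\mu_{k,\tau+1}]=\mathbb E[\chi\bar\mu]=\mathbb E[\chi\mu_{l,\tau+1}]$, and
$$\mathbb E|\mu_{k,\tau}-\mu_{l,\tau}|=\mathbb E[\chi(\mu_{k,\tau}-\mu_{l,\tau})]\le\mathbb E|\mu_{k,\tau+1}-\mu_{k,\tau}|+\mathbb E|\mu_{l,\tau+1}-\mu_{l,\tau}|.$$
Sum this over the edges of a shortest path from $i$ to $j$ and over $\tau\ge t$, and apply (4.1). *Q.E.D.*

The first step is in the spirit of entropy bounds on the variation of posterior martingales (cf. Neyman (2013)). The second is a quantitative form of the no-betting argument of Sebenius and Geanakoplos (1983).

In the other direction, error forces disagreement. Here we adapt the covariance argument of Mossel et al. (2011). Draw $s$ from $\mathbb P$, and then draw $s'$ from $\mathbb P$ conditioned on $\mathcal I_{i,t}(s)$. A prime denotes evaluation at $s'$. Let $W=\sum_jw_j(s_j)$ be any additive score with $|w_j|\le B$. Agent $j$ knows $w_j$, so $\mathbb E[w_j\bar\mu]=\mathbb E[w_j\mu_{j,t}]$. Hence

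$$\mathbb E[(\bar\mu-\bar\mu')(W-W')]=2\,\mathbb E[W(\bar\mu-\mu_{i,t})]=2\sum_j\mathbb E[w_j(\mu_{j,t}-\mu_{i,t})]\le2B\sum_j\mathbb E|\mu_{j,t}-\mu_{i,t}|.\tag{4.2}$$

With few signal values, we can choose a score with moderate $B$ that rises by at least one whenever $\bar\mu$ rises. The left side of (4.2) then dominates the first power of the error. Together with Proposition 2, this makes the error decay geometrically. Appendix C gives the details and deduces exact termination.

**REMARK 1** (Large late errors are rare) Take $W=\Lambda$ and $B=L/n$ in (4.2). Since $\bar\mu$ is an increasing, $1/4$-Lipschitz function of $\Lambda$, the left side is at least $8\,\mathbb E(\bar\mu-\mu_{i,t})^2$. This quantity is nonincreasing in $t$. Summing over time and using Proposition 2 gives $\mathbb E(\bar\mu-\mu_{i,t})^2\le DL^2/t$ for $t\ge1$, whatever the number of signal values. A mistake of constant size can therefore last as long as in Corollary 1 only with exponentially small probability.

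## 5. DISCUSSION AND FUTURE DIRECTIONS

On connected undirected networks, Bayesian agents reach the statistically efficient belief whether or not the structure is transparent. We have measured how much longer they may take without transparency. For i.i.d. signals with a fixed number $M$ of values and probabilities at least $1/(8M)$, the worst case is $n^{M+O(1)}$ rounds. For non-identical binary signals it is $2^{\Theta(n)}$.

Several questions remain. Our bounds for fixed $M$ differ by a factor of order $n^2D$, and the exact order is open even for i.i.d. binary signals. The law (3.1) is tuned to $n$, and we do not know whether a single $M$-valued law is this slow for all $n$. Our lower bounds concern the worst profile. Remark 1 rules out large late errors at typical profiles, but it leaves open whether exact aggregation can be slow there. Finally, the construction uses a large clique, and Proposition 2 uses links in both directions. It would be useful to have a lower bound for bounded degrees, and an upper bound for strongly connected directed networks.

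## APPENDIX A: ENCODING THE PUZZLE BY SUBSET SUMS

We prove Proposition 1 in three steps. Bits take the values $1$ (true) and $-1$ (false).

*Step 1: Circuits.* Write a position as
$$a=eK+\sum_{j=0}^{M-2}d_j\,m^{M-2-j},\qquad e\in\{0,1\},\quad 0\le d_j\le m-1.$$
Its *code* consists of the bit $x_*=2e-1$ and, for each $j$, a block $x_{j,1},\dots,x_{j,m-1}$ in which exactly the first $d_j$ bits are true. Block $j$ sums to $2d_j-(m-1)$, and $\varepsilon K=2m$. Therefore

$$(M+1)m\,x_*+\sum_{j=0}^{M-2}m^{-j}\sum_{l=1}^{m-1}x_{j,l}=h(a)+\text{const}.\tag{A.1}$$

The *input bits* are $\sigma$, the codes of $a$ and $b$, and $\omega$. There are $O(Mm)$ of them, and each is in the view of at least one party. We give each party a circuit of NOR gates on the input bits in her view.

The circuit of $\mathsf R$ has a *test wire*, which is true exactly when the input bits encode a world. It needs $O(Mm)$ gates, for the following reasons.

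- A code is valid when each of its blocks is nonincreasing.
- The parity of a position is the exclusive or of a fixed subset of its code bits.
- For corresponding digits $d,d'$ of two positions, each of the conditions $d'=d$, $d'=d+1$ and $(d,d')=(m-1,0)$ takes $O(m)$ gates. A carry chain of $O(M)$ further gates then tests $|a-b|=1$.
- The condition on the label takes $O(Mm+\ell)$ gates.

The circuit of $\mathsf A$ computes $\sigma x$ for every code bit $x$ of $a$. The circuit of $\mathsf B$ computes $-\sigma x$ for every code bit $x$ of $b$. By (A.1), there is then a list of $O(Mm)$ *outputs* $(x,v)$, where $x$ is a wire of $\mathsf A$ or $\mathsf B$ and $v\in\mathcal S\setminus\{-1\}$, such that

$$\zeta=\sum_{\text{outputs }(x,v)}v\,x.\tag{A.2}$$

In this list, each of the two wires that come from a leading bit $x_*$ is repeated $(M+1)m$ times with $v=1$.

*Step 2: Equations.* A sum of two elements of $\mathcal S$ determines the two elements up to order. Indeed, call $m^{-1},\dots,m^{-(M-2)}$ the small elements. Sums without a small element equal $-2$, $0$ or $2$. Sums with one small element lie in $(-1,-2/3]$ or $(1,4/3]$, according to the other summand. Sums of two small elements lie in $(0,2/3]$, and their base-$m$ expansions identify the summands because $m\ge3$.

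A *pair of type* $\{v,v'\}$ consists of two variables $z,\bar z$ with the equation $z+\bar z=v+v'$. By the preceding paragraph, they take the values $v$ and $v'$ in some order. A *copy* of $z$ is one further variable $\hat z$ with the equation $\hat z+\bar z=v+v'$, which forces $\hat z=z$. Every variable below is a member of a pair or a copy, and $\mathcal S^{(k)}$ is the corresponding type.

For each input bit $x$, create a pair $x,\bar x$ of type $\{-1,1\}$.

For each gate with input wires $x$ and $y$, create four pairs $e_l,\bar e_l$ of type $\{-1,1\}$, and impose
$$e_1+e_2+e_3+e_4=-2,\qquad x+e_1+e_2=-1,\qquad y+e_1+e_3=-1.$$
Each equation says that exactly one of its variables is true. The true variable among the $e_l$ must be $e_1$, $e_2$, $e_3$ or $e_4$ according as $(x,y)$ is $(-1,-1)$, $(-1,1)$, $(1,-1)$ or $(1,1)$. So there is a unique solution, and $e_1$ serves as the wire $\mathrm{NOR}(x,y)$.

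For the test wire $x$, impose $x=1$.

For each output $(x,1)$, create a copy of $x$.

For each output $(x,v)$ with $v$ small, create a pair $y,\bar y$ of type $\{1,v\}$ and a pair $w,\bar w$ of type $\{-1,v\}$, and impose
$$x+y+w=v.$$
If $x=1$, this forces $(y,w)=(v,-1)$. If $x=-1$, it forces $(y,w)=(1,v)$. In both cases $y+\bar w=v+vx$. Create a copy of $y$ and a copy of $\bar w$.

Finally, for each party $\mathsf P$ and each input bit $x$ in her view, create two more pairs $x',\bar x'$ and $x'',\bar x''$ of type $\{-1,1\}$. Impose $x'+\bar x=0$ and $x''+\bar x=0$. Let $Q'_{\mathsf P}$ be the set of variables in her singly primed pairs, and $Q''_{\mathsf P}$ the set of those in her doubly primed pairs.

An assignment of the input bits extends to a solution exactly when the test wire is true, and the extension is unique. This proves (a). In the sum of all variables, each pair contributes a constant. The copies contribute $\zeta$ plus a constant, by (A.2). This proves (b).

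*Step 3: Views.* Assign the pair equation of each input bit to a party who sees that bit. Assign every other equation to the party for whom it was created. All variables in an equation of $\mathsf P$ are then functions of her view.

Now give $\mathsf P$ two new equations, stating that the variables in $Q'_{\mathsf P}$ sum to zero and that those in $Q''_{\mathsf P}$ sum to zero. Both follow from the pair equations. Each earlier equation of $\mathsf P$ shares no variable with at least one of the two new equations. Replace it by its sum with such an equation.

The solution set is unchanged, and all coefficients remain $0$ or $1$. Every equation of $\mathsf P$ now contains $Q'_{\mathsf P}$ or $Q''_{\mathsf P}$, and either set determines her view. Its variables are still functions of her view, so (c) holds. Each input bit, gate and output accounts for $O(1)$ variables and equations. *Q.E.D.*

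## APPENDIX B: THE COURSE OF THE DISCUSSION

We prove Theorem 1 and Corollary 1 together, on the network of Subsection 3.3. For the theorem, $\mathcal S_i=\mathcal S$ for all $i$. For the corollary, source $k$ has signal space $\mathcal S^{(k)}$, and committee members have signal space $\{-1,1\}$. In both versions $\mathbb P_{i,\theta}(v)\propto e^{\theta\beta v}$ on $\mathcal S_i$, so $\lambda_i(v)=2\beta v-\kappa_i$ for a constant $\kappa_i$.

Let $u^*$ be the world on the middle edge with $\zeta(u^*)=\Delta$. In the true profile, the sources have the signals $z(u^*)$. The committee has signals in $\{-1,1\}$, which we choose in Step 4.

*Step 1: What the committee knows.* A time-zero announcement discloses the speaker's signal. A source has only committee members as neighbors. Her later announcements are thus functions of her signal and of earlier committee announcements, and tell her neighbors nothing new.

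For $t\ge1$, let $\mathcal P_t$ be the set of profiles that produce the same committee announcements before time $t$ as the true profile. It follows that, for every committee member $j$ and every $s\in\mathcal P_t$,

$$\mathcal I_{j,t}(s)=\{s'\in\mathcal P_t:\ s'_k=s_k\text{ for all }k\in N_j\},\tag{B.1}$$

where $N_j=\varnothing$ if $j$ has no equation.

At time one, $\phi_{j,1}$ is the sum of the log-likelihood ratios of the committee and of the sources in $N_j$. Given the committee's signals, announcing it is equivalent to announcing $\sum_{k\in N_j}s_k$. So $\mathcal P_2$ consists of the profiles in which the committee has its true signals and the sources solve the system. By Proposition 1(a), we may identify $\mathcal P_2$ with $U$.

By (B.1) and Proposition 1(c), a member with an equation knows, at a time $t\ge2$, exactly that the world lies in $\mathcal P_t$ and what her party's view is. A member without an equation knows only that the world lies in $\mathcal P_t$.

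*Step 2: Balanced sets.* The probability of a profile in state $\theta$ is $\exp(\theta\beta\sum_is_i)$ times a factor that depends only on $\theta$. By Proposition 1(b), there is therefore a constant $\phi^\circ$ such that the log-belief ratio given any nonempty $I\subset U$ is

$$\phi^\circ+\log\frac{\sum_{u\in I}e^{\beta\zeta(u)}}{\sum_{u\in I}e^{-\beta\zeta(u)}}.\tag{B.2}$$

This equals $\phi^\circ$ if and only if $\sum_{u\in I}\sinh(\beta\zeta(u))=0$. We call such a set *balanced*.

*Step 3: One elimination per round.* Let
$$U_\tau=\{(\sigma,a,b,\omega)\in U:\ \tau\le a,b\le2K-1-\tau\}.$$
We claim that $\mathcal P_{\tau+2}=U_\tau$ for $0\le\tau\le K-1$. Step 1 gives the case $\tau=0$. Suppose that the claim holds for some $\tau\le K-2$, and consider the information sets at time $\tau+2$ at any world of $U_\tau$.

The information set of a member of party $\mathsf R$, or of a member without an equation, is invariant under reversing $\sigma$. It is therefore balanced.

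The information set of a member of party $\mathsf A$ fixes $\sigma$ and $a$. If $a>\tau$, it contains all the worlds with these values and $b=a-1$. By (3.2), they contribute $\sigma J$ to the sum of $\sinh(\beta\zeta)$, whether or not their edge is the middle one. If $a<2K-1-\tau$, it likewise contains the worlds with $b=a+1$, which contribute $-\sigma J$. At least one of these two groups is present. The set is thus balanced if and only if $\tau<a<2K-1-\tau$. The same holds for party $\mathsf B$, with $b$ in place of $a$.

Consequently, the whole committee announces $\phi^\circ$ exactly at the worlds of $U_{\tau+1}$. Since $\tau\le K-2$, the world $u^*$ is one of them. Hence $\mathcal P_{\tau+3}=U_{\tau+1}$, which completes the induction. It also shows that, at the true profile, $\phi_{j,t}=\phi^\circ$ for all committee members $j$ and all $2\le t\le K$.

*Step 4: The agreement is mistaken.* Taking $I=\{u^*\}$ in (B.2) gives $\Lambda=\phi^\circ+2\beta\Delta$ at the true profile. It remains to choose the committee's signals so that $\phi^\circ$ and $\Lambda$ lie far on opposite sides of zero.

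In the i.i.d. version,
$$\kappa_i=\log\frac{\sum_{v\in\mathcal S}e^{\beta v}}{\sum_{v\in\mathcal S}e^{-\beta v}}\in[0,2\beta/3],$$
because the small elements lie in $(0,1/3]$. In the binary version, a signal space $\{v,v'\}$ gives $\lambda_i(v)=\beta(v-v')$. So in both versions $|\lambda_i|\le3\beta$ for every agent, while $\lambda_j(1)\ge\beta$ and $\lambda_j(-1)\le-\beta$ on the committee.

Start with all committee signals equal to $-1$, and change them to $1$ one at a time. There are at most $n/10$ sources, so $\Lambda$ rises from at most $-0.6\beta n$ to at least $0.6\beta n$, in steps of $4\beta$. Also $\Delta\le3Mm\le0.6n$. Some choice therefore gives $|\Lambda-\beta\Delta|\le2\beta$. For that choice,
$$\min\{\Lambda,-\phi^\circ\}\ \ge\ \beta(\Delta-2)\ \ge\ Mm/2\ \ge\ n/(4C).$$
This proves Theorem 1 with $c=1/(4C)$.

For Corollary 1, use the binary version with $M=\lfloor n/(3C)\rfloor$. Then $K\ge3^{M-1}=2^{\Omega(n)}$, and each signal has probability at least $1/(1+e^2)>1/9$. *Q.E.D.*

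**REMARK 2** (The sources are also misled) In Theorem 1, let $k$ be a source, let $j$ be one of her neighbors, and let $I_t$ be the information set of $k$ at the true profile. For $2\le t\le K$, the event $I_t\cap\{\phi_{j,t}=\phi^\circ\}$ contains $I_{t+1}$. It is also a union of information sets of $j$, each with belief at most $e^{-cn}$. Hence
$$\mu_{k,t+1}\le e^{-cn}\,\mathbb P(I_t)/\mathbb P(I_{t+1}).$$
These ratios are at least one and their product is at most $(8M)^n$, so only $O(\log M)$ of them exceed $e^{cn/2}$. Thus all $n$ agents hold beliefs of at most $e^{-cn/2}$ in all but $O(n\log M)$ of the first $K$ rounds. For $M\ge3$, the exceptional rounds are a vanishing fraction as $n\to\infty$.

## APPENDIX C: FROM GEOMETRIC DECAY TO EXACT AGGREGATION

We prove Theorem 2. List the possible log-likelihood ratios as $\lambda^{(1)},\dots,\lambda^{(M)}$, padding the list with unused values if necessary. Let $\mathbf c(s)\in\mathbb Z^{M-1}$ count the agents who hold each of the first $M-1$ values, and let $\alpha_l=\lambda^{(l)}-\lambda^{(M)}$. Then
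$$\Lambda(s)=n\lambda^{(M)}+\mathbf c(s)\cdot\alpha.$$
Call a vector $\delta=\mathbf c(s)-\mathbf c(s')$ a *difference*. Its entries are integers whose absolute values sum to at most $2n$. So every $r\times r$ minor of a matrix whose rows are differences is an integer of absolute value at most $(2n)^r$.

*Step 1: A score.* Consider the polyhedron
$$\{y\in\mathbb R^{M-1}:\ \delta\cdot y\ge1\text{ for every difference }\delta\text{ with }\delta\cdot\alpha>0\}.$$
If there are no constraints, then $\Lambda$ is constant and $T=0$. Otherwise the polyhedron is nonempty, because it contains a large multiple of $\alpha$.

A minimal face of a nonempty polyhedron is the entire solution set of a subsystem of its constraints, taken as equations (Schrijver (1986), Theorem 8.4). Reduce that subsystem to $r\le M-1$ independent equations, select $r$ independent columns, and set the other coordinates to zero. Cramer's rule, expanded along the column of ones, gives a point $y$ of the polyhedron with
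$$|y_l|\le r(2n)^{r-1}\le B:=M(2n)^{M-2}.$$
Put $y_M=0$, and let $w_j(s_j)=y_l$ when $\lambda_j(s_j)=\lambda^{(l)}$. Then $W=\sum_jw_j=\mathbf c\cdot y$, and $\bar\mu(s)>\bar\mu(s')$ implies $W(s)\ge W(s')+1$.

*Step 2: Geometric decay.* With $s$ and $s'$ drawn as in (4.2), define
$$V_{i,t}=\mathbb E|\bar\mu-\bar\mu'|=2\int_0^1\mathbb E\operatorname{Var}\big(\mathbb 1\{\bar\mu>x\}\mid\mathcal F_{i,t}\big)\,dx,\qquad V_t=\max_iV_{i,t}.$$
The integral shows that $V_{i,t}$ is nonincreasing in $t$. Jensen's inequality gives $\mathbb E|\bar\mu-\mu_{i,t}|\le V_{i,t}$.

By Step 1, $|\bar\mu-\bar\mu'|\le(\bar\mu-\bar\mu')(W-W')$. Inequality (4.2) and Proposition 2 now give
$$\sum_{\tau\ge t}V_{i,\tau}\le2B\sum_j\sum_{\tau\ge t}\mathbb E|\mu_{j,\tau}-\mu_{i,\tau}|\le8nBDL\,V_t.$$
Let $H=\lceil16nBDL\rceil$. The left side is at least $HV_{i,t+H}$, so

$$V_{t+H}\le V_t/2\quad\text{for all }t.\tag{C.1}$$

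*Step 3: Termination.* Distinct values of $\Lambda$ may be arbitrarily close, so a small value of $V_t$ does not yet imply that $V_t=0$. We use a dimension count.

Let $\mathcal D_t$ be the set of differences $\mathbf c(s)-\mathbf c(s')$ for which $s$ and $s'$ share an information set of some agent at time $t$. These sets shrink with $t$. Let
$$\eta_t=\max_{\delta\in\mathcal D_t}|\delta\cdot\alpha|.$$
If $\eta_t=0$, then $\bar\mu$ is constant on every information set, and $T\le t$.

We have $|\Lambda|\le L$, and on $[-L,L]$ the derivative of $e^x/(1+e^x)$ lies between $e^{-L}/4$ and $1/4$. In the definition of $V_{i,t}$, each pair of profiles in a common information set is drawn with probability at least $e^{-2L}$. Therefore

$$e^{-3L}\eta_t/4\le V_t\le\eta_t/4.\tag{C.2}$$

Let $\Gamma=M(2n)^{M-1}$, and let $q$ be the least integer with $2^q>\Gamma e^{3L}$. Suppose that $\eta_t>0$, and put $t'=t+qH$. By (C.1) and (C.2),
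$$\eta_{t'}\le e^{3L}2^{-q}\eta_t<\eta_t/\Gamma.$$

We claim that $\mathcal D_{t'}$ spans a strictly smaller space than $\mathcal D_t$. Otherwise, choose a basis $\delta_1,\dots,\delta_r\in\mathcal D_{t'}$ of their common span. By Cramer's rule, every $\delta\in\mathcal D_t$ is a combination of the basis vectors with coefficients of absolute value at most $(2n)^r$. This gives $\eta_t\le r(2n)^r\eta_{t'}\le\Gamma\eta_{t'}$, a contradiction.

The dimension starts at $M-1$ or less, and it drops every $qH$ rounds as long as $\eta_t>0$. Hence $T\le(M-1)qH$. Since $\log(2n)\le n\log2\le L$, we have $q=O(ML)$. Substituting the values of $H$, $B$ and $L$ gives
$$T=O\big(M^3(2n)^{M-2}\,nDL^2\big)=O\big(M^3(2n)^{M+1}D\log^2(1/p)\big),$$
with absolute implied constants. *Q.E.D.*
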